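\documentclass[11pt,a4paper,fleqn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}

\title{Optimal Confidence Intervals for the Dominant Slope in Panels\\ with Small, Unseparated Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small groups of deviating units can escape slope-homogeneity tests and still invalidate pooled inference. This paper determines how precisely the slope of the dominant group can be learned by any method when the groups are not separated. With $P$ groups and at most $M$ of the $N$ units outside the dominant one, the minimax error for fixed $P$ is the pooled standard error multiplied by $(1+M/\sqrt N)^{(2P-2)/(2P-1)}$. This is one case of a formula for the shortest uniformly valid confidence interval, which covers every number and size of groups, both those allowed for and those actually present. One interval attains the formula without classifying any unit. It permits fixed effects, serial correlation, and unknown unit-specific error distributions with two moments. When the number of groups is left unrestricted, the interval is also optimal up to constants at each individual small-group configuration, where its length is an explicit function of the group shares and slope gaps.
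\end{abstract}

\section{Introduction}
A panel in which most units share one slope is usually analyzed in one of two ways. The researcher tests for homogeneity, as in \citet{PY}, and pools if the test does not reject. Or the researcher sorts the units into latent groups, as in \citet{BM} and \citet{SSP}. \citet{RS} (hereafter, RS) expose a weakness of the first route. If $M$ units deviate by amounts of order $1/\gamma$, standard tests have trivial power when $\gamma\gg (MT)^{1/2}N^{-1/4}$. If $M/\sqrt N\to\infty$, some of these undetected deviations bias the pooled estimator by more than its standard error. The second route does not help there, because the deviations are too small for units to be classified. This leaves open the question behind the pretest: how precisely can the dominant slope be determined, and how should a confidence interval for it be built?

We answer this question up to constant factors. Suppose that an interval must be valid whenever there are at most $P$ groups and at most $M$ units outside the dominant one. Suppose that the data in fact have at most $P_0\le P$ groups and $M_0\le M$ such units. Put
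\begin{equation}\label{eq:kappa}
\kappa=1+\frac{M}{\sqrt N},\qquad \kappa_0=1+\frac{M_0}{\sqrt N},\qquad D=\min\{2P_0,\,2P-1\},\qquad d=\min\{D,\,1+\log\kappa_0\}.
\end{equation}
If $\sigma$ bounds the error scale and $T$ exceeds a multiple of $d$, the shortest attainable length has order
\begin{equation}\label{eq:rate}
r=\frac{\sigma}{\sqrt{NT}}\cdot\frac{\sqrt{\kappa\,\kappa_0}}{\kappa_0^{1/D}\sqrt d}.
\end{equation}
The constants do not depend on $N$, $T$, $M$, $M_0$, $P$ or $P_0$. One interval attains \eqref{eq:rate} for all $(M_0,P_0)$ at once.

Three consequences stand out. First, the threshold $M\asymp\sqrt N$ that RS find for pooled least squares binds every procedure. Even if the slopes are exactly homogeneous, a valid interval must be longer than the pooled one by a factor of order $\kappa^{1/2}$. Second, with two groups the minimax error exceeds the pooled standard error by a factor of order $\kappa^{2/3}$. The hardest two-group alternatives are therefore ones that homogeneity tests can detect. Third, the number of groups matters polynomially for inference, although RS show that it plays no role in the detection boundary.

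Our second result replaces the worst case by the configuration at hand. For given group shares and slope gaps, we express the shortest valid length through one entry of the inverse of a small moment matrix. The same interval attains this length. In particular, we obtain the optimal length along the doubly local alternatives of RS as an explicit function of $\gamma$.

The closest results concern one observation per unit with noise from a known family. For Gaussian noise with arbitrary mean shifts, \citet{KG} find the minimax rate for the majority mean, and \citet{WCG} find the optimal length of intervals that adapt to the share of shifted means. \citet{DIKL} treat estimation under other known noise laws. These papers have no group structure. Setting $P=P_0=\infty$ in \eqref{eq:rate} reproduces the Gaussian rates, here without knowledge of the error distributions. For $P$-component mixtures, \citet{HK} and \citet{WY} obtain the rate $N^{-1/(4P-2)}$ for the whole mixing distribution. That rate corresponds to $M\asymp N$ and does not reflect the gain from a small minority. \citet{GKMM} allow a vanishing second component but take the dominant one as known. \citet{VS} and \citet{WN} study mixtures with repeated observations in which members of a component share one distribution, whereas here every unit has its own. In the panel literature, \citet{AO} develop inference under possible non-separation, and \citet{NO} treat unit-specific coefficients. To our knowledge, \eqref{eq:rate} and the configuration-specific length are new even for Gaussian errors with known variance.

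Several ingredients are borrowed. Inverting a feasibility condition on trigonometric moments follows \citet{WCG}. Lemma~\ref{lem:extra} is a version on the circle of the moment comparison inequalities of \citet{WY}, and is related to the power-sum method of \citet{Turan}. The screening step uses medians of means at several scales, as in \citet{DLLO}. The length benchmarks follow \citet{Low} and \citet{CLX}. The step that joins these tools is an exact reduction of the panel to moments of a \emph{reweighted} slope distribution. The weights absorb the unknown error laws and the distant groups, and they create no new groups.

Section~2 sets out the model and Section~3 constructs the interval. Section~4 states the optimality results and Section~5 concludes. All proofs are in the appendix.

\section{Preliminaries}
Consider the model
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta_i+\epsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T,
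\end{equation}
with $x_{it}\in\mathbb R^K$. The slope of interest is the first coefficient, $\theta_i=\beta_{i,1}$. The other coefficients are unrestricted, so the model includes fixed effects and loadings on observed factors. The regressors are treated as fixed, which amounts to conditioning on strictly exogenous regressors.

Fix an integer $L\ge1$ and let $J=\lfloor T/(6L)\rfloor$. The \emph{windows} are the sets of periods
\[
W_j=\{2(j-1)L+1,\ldots,(2j-1)L\},\qquad j=1,\ldots,3J.
\]
They have length $L$ and are separated by gaps of length $L$.

\begin{assumption}[Errors]\label{A1}
The vectors $\epsilon_i=(\epsilon_{i1},\ldots,\epsilon_{iT})'$ are independent across $i$, with mean zero and $\operatorname{Var}(\epsilon_i)\preceq\sigma^2I_T$. For every $t$, $(\epsilon_{is})_{s\le t}$ is independent of $(\epsilon_{is})_{s>t+L}$.
\end{assumption}

\begin{assumption}[Regressors]\label{A2}
For all $i$ and $j$, the matrix $\sum_{t\in W_j}x_{it}x_{it}'$ is invertible, and the $(1,1)$ entry of its inverse is at most $B/L$. Moreover, $\sum_{t\le T}x_{it,1}^2\le BT$.
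\end{assumption}

Assumption~\ref{A1} is weaker than the error assumption of RS. The error laws may vary over units and periods, and only two moments are needed. Assumption~\ref{A2} requires enough regressor variation in each window. The window length $L$ may grow with the sample.

Let $\F(M,P)$ be the set of data distributions that satisfy \eqref{eq:model} and Assumption~\ref{A1} and in which
\begin{itemize}
\item[(i)] $\theta_1,\ldots,\theta_N$ take at most $P$ distinct values, where $P=\infty$ is allowed;
\item[(ii)] all but at most $M$ of them equal a common value $\theta$, the \emph{dominant slope}.
\end{itemize}
The slope gaps may be arbitrarily small or large.

Fix $\bar m\in(0,1/2)$ and $\alpha\in(0,1/3)$. Throughout, $0\le M_0\le M\le\bar mN$, $1\le P_0\le P$ and $P\ge2$. We write $m=M/N$ and $m_0=M_0/N$. An interval $\I$ is \emph{honest for $(M,P)$} if $\Pr(\theta\in\I)\ge1-\alpha$ under every law in $\F(M,P)$. Its length is $|\I|$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(B,\alpha,\bar m)$.

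\section{The Confidence Interval}\label{sec:ci}
Suppose that $T\ge24L$, and put
\[
v=\frac{24B\sigma^2}{T},\qquad A=\max\left\{\frac{16}{1-2\bar m},\ \frac{2}{\sqrt{\alpha(1-2\bar m)}}\right\},\qquad \eta=\frac4A .
\]
Least squares on each window gives an unbiased estimate of $\theta_i$ with variance at most $B\sigma^2/L$. Divide the windows into three sets of $J$. For $k\le J$, averaging over $k$ disjoint collections of $\lfloor J/k\rfloor$ windows in one set gives $k$ independent unbiased estimates of $\theta_i$, each with variance at most $kv$. We call these the \emph{$k$-fold estimates} from that set.

\subsection{Pilot and screening}
Let $\tilde\theta$ be the median across units of the 1-fold estimates from the first set.

The remaining steps are carried out at each level $n=1,\ldots,\lfloor J/4\rfloor$. Let $\mathcal A_{in}$ be the event that, for every $k\le4n$, at least half of the $k$-fold estimates of unit $i$ from the second set lie within $2A\sqrt{kv}$ of $\tilde\theta$. This screen removes distant units. It is not required to classify nearby ones.

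\subsection{Moment statistics}
Map a slope $b$ to the unit circle by
\[
\mu_n(b)=\frac{b-\tilde\theta}{A^2\sqrt{nv}},\qquad z_n(b)=\frac{1+\ii\mu_n(b)}{1-\ii\mu_n(b)},\qquad \ii=\sqrt{-1}.
\]
Let $Z_{i1},\ldots,Z_{i,2n}$ be the images under $\mu_n$ of the $2n$-fold estimates from the third set. For $j=0,\ldots,n$, define
\begin{equation}\label{eq:g}
g_{inj}=\mathbf 1\{\mathcal A_{in}\}\prod_{l=1}^{n+j}(1+\ii Z_{il})\prod_{l=n+j+1}^{2n}(1-\ii Z_{il}),\qquad \bar g_{nj}=\frac1N\sum_{i=1}^N g_{inj}.
\end{equation}
The factors are independent given $\tilde\theta$. Hence, whatever the error distribution,
\begin{equation}\label{eq:exact}
\mathbb E[g_{inj}\mid\tilde\theta]=w_{in}\,z_n(\theta_i)^j,\qquad w_{in}=\Pr(\mathcal A_{in}\mid\tilde\theta)\,\{1+\mu_n(\theta_i)^2\}^n .
\end{equation}
The weight $w_{in}$ is unknown, but it does not depend on $j$. The statistics $\bar g_{nj}$ are thus unbiased for the moments of a positive measure with at most one atom per group.

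\subsection{Inversion}
Let $\Delta_n=2\cdot3^n/\sqrt{\alpha N}$. The set $\mathcal C(M,P)$ consists of those $b$ with $|b-\tilde\theta|\le A\sqrt v$ for which the following holds. At every level $n$ there is a positive measure $\nu'=w\,\delta_{z_n(b)}+\nu_1'$ on the unit circle, with at most $P$ support points, such that
\begin{equation}\label{eq:feas}
w\ge(1-\eta)(1-m),\qquad \nu_1'\text{ has mass at most }(1+\eta)m,\qquad \max_{0\le j\le n}\Big|\bar g_{nj}-\int z^j\,d\nu'\Big|\le\Delta_n .
\end{equation}
The interval $\I(M,P)$ is the closed convex hull of $\mathcal C(M,P)$, or $\{\tilde\theta\}$ if that set is empty. For $P=\infty$, \eqref{eq:feas} is a semidefinite feasibility problem in a Toeplitz matrix of order $n+1$.

\section{Optimal Length Analysis}
We first treat classes of configurations and then individual ones. Recall $d$ and $r$ from \eqref{eq:kappa} and \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
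Suppose that Assumption~\ref{A2} holds and $T\ge24L$.
\begin{description}
\item[(a) Attainability.] The interval $\I(M,P)$ is honest for $(M,P)$. For every $(M_0,P_0)$ with $T\ge24Ld$, and under every law in $\F(M_0,P_0)$,
\[
\Pr\big(|\I(M,P)|\le Cr\big)\ge1-\alpha .
\]
\item[(b) Optimality.] Let $\I$ be any interval that is honest for $(M,P)$. For every $(M_0,P_0)$ there is a law in $\F(M_0,P_0)$ under which
\[
\Pr\big(|\I|\ge cr\big)>\alpha .
\]
This remains true if honesty is required only for i.i.d.\ $\mathrm N(0,\sigma^2)$ errors and $\beta_{i,2}=\cdots=\beta_{i,K}=0$.
\end{description}
\end{theorem}

The lower bound holds for each design and uses only configurations that belong to the grouped model of RS. It also shows that knowing the errors to be Gaussian with known variance would not improve the order of the length. By contrast, with one observation per unit, \citet{WCG} show that an unknown variance alone slows the rate under homogeneity from $N^{-1/4}$ to no better than $N^{-1/8}$.

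Under homogeneity, $P_0=1$ and $D=2$, so that $r\asymp\sigma\sqrt{\kappa/(NT)}$. For $M\ge\sqrt N$ this is the order of the pooled bias $M/(N\gamma)$ at the detection boundary of RS. No better test or estimator can remove this allowance. In particular, honest intervals with length of order $(NT)^{-1/2}$ exist if and only if $M=O(\sqrt N)$.

\subsection{On the number of groups}
Taking $(M_0,P_0)=(M,P)$ gives the minimax estimation error.

\begin{corollary}\label{cor:est}
Suppose that Assumption~\ref{A2} holds and $T\ge24L\min\{2P-1,1+\log\kappa\}$. The smallest $R$ for which some estimator satisfies $\Pr(|\hat\theta-\theta|>R)\le\alpha$ throughout $\F(M,P)$ has order
\[
\frac{\sigma}{\sqrt{NT}}\cdot\frac{\kappa^{\,1-1/(2P-1)}}{\sqrt{\min\{P,\,1+\log\kappa\}}}.
\]
It is attained by an estimator that does not use $P$.
\end{corollary}

Table~\ref{tab} lists special cases. Point estimation adapts to the number of groups, but intervals do not. Allowing for one group more than is present changes $D$ from $2P_0-1$ to $2P_0$. Allowing for any further groups costs only a constant factor.

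\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Groups present & Groups allowed for & Multiple of $\sigma/\sqrt{NT}$ & Order of $r\sqrt T/\sigma$ if $M\asymp N$\\
\midrule
1 & 2 or more & $\kappa^{1/2}$ & $N^{-1/4}$\\
2 & 2 & $\kappa^{2/3}$ & $N^{-1/6}$\\
2 & 3 or more & $\kappa^{3/4}$ & $N^{-1/8}$\\
3 & 3 & $\kappa^{4/5}$ & $N^{-1/10}$\\
any & any & $\kappa/\sqrt{1+\log\kappa}$ & $(\log N)^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Order of the optimal length when $M_0=M$.}\label{tab}
\end{table}

The exponent $2/3$ has a simple explanation. A minority of share $m$ at distance $a\sigma/\sqrt T$ shifts the mean slope by $ma\sigma/\sqrt T$. The dispersion of the slopes reveals the minority once $ma^2\gg N^{-1/2}$. To correct the mean, however, one must know on which side the minority lies. That requires the skewness, and hence $ma^3\gg N^{-1/2}$. The least favorable gap is therefore $a\asymp\kappa^{-1/3}$, well above the detection boundary $a\asymp\kappa^{-1/2}$.

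\subsection{Optimality at each configuration}
Fix distinct gaps $a_1=0,a_2,\ldots,a_{P_0}$ and shares $\pi_1,\ldots,\pi_{P_0}$. Let group membership be drawn independently across units and independently of the errors, with
\begin{equation}\label{eq:config}
\Pr\big(\theta_i=\theta+\sigma a_p/\sqrt T\big)=\pi_p,\qquad p=1,\ldots,P_0 .
\end{equation}
The gaps and shares may depend on $N$ and $T$ in any way. For a real polynomial $q$, let $\|q\|$ be the Euclidean norm of its coefficients. Define
\begin{equation}\label{eq:V}
\EE(q)=\sum_{p:\,|a_p|\le1}\pi_p\,a_p^2\,q(a_p)^2+\frac{\|q\|^2}{\sqrt N},\qquad V=\min\{\EE(q):\ \deg q<P_0,\ q(0)=1\}.
\end{equation}
Equivalently, $1/V$ is the $(1,1)$ entry of $(\mathbf H+N^{-1/2}I)^{-1}$, where $\mathbf H_{jk}=\sum_{|a_p|\le1}\pi_pa_p^{j+k}$ for $1\le j,k\le P_0$. One can read $V$ as the part of the slope dispersion that the data cannot separate from the dominant group.

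\begin{theorem}\label{thm:local}
There are constants $c,C>0$, depending only on $(P_0,B,\alpha,\bar m)$, with the following property. Suppose that Assumption~\ref{A2} holds, $T\ge48LP_0$, $\sqrt N\le M\le cN$ and $1-\pi_1\le cm$. Under \eqref{eq:config}:
\begin{description}
\item[(a) Attainability.] For all errors satisfying Assumption~\ref{A1},
\[
\Pr\big(|\I(M,\infty)|\le C\sigma\sqrt{mV/T}\big)\ge1-\alpha .
\]
\item[(b) Optimality.] For i.i.d.\ $\mathrm N(0,\sigma^2)$ errors and $\beta_{i,2}=\cdots=\beta_{i,K}=0$, every interval $\I$ that is honest for $(M,\infty)$ satisfies
\[
\Pr\big(|\I|\ge c\,\sigma\sqrt{mV/T}\big)>\alpha .
\]
\end{description}
\end{theorem}

Part (b) applies even to an interval designed for the given configuration. The interval in part (a) uses neither the gaps, nor the shares, nor $P_0$.

Consider now the doubly local alternatives of RS, with a second group of expected size $M_0$ whose slope differs by $\lambda/\gamma$.

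\begin{corollary}\label{cor:two}
Under the conditions of Theorem~\ref{thm:local} with $P_0=2$, let $a=\lambda\sqrt T/(\sigma\gamma)$ and $s=M_0/\sqrt N$. The optimal length has order
\[
\frac{\sigma\sqrt\kappa}{\sqrt{NT}}\left(1+\frac{sa^2}{1+sa^4}\right)^{1/2}.
\]
\end{corollary}

The quantity $sa^2$ is proportional to $M_0T/(\sqrt N\gamma^2)$, which drives the local power in RS. Below their detection boundary, the length has the same order as under homogeneity. When $s$ is large, the length starts to grow at that boundary and peaks at $|a|\asymp s^{-1/4}$. It returns to its initial order when the gap reaches $\sigma/\sqrt T$.

\subsection{Panels with $N\to\infty$ and fixed $T$}
Theorem~\ref{thm:main} does not require $T\to\infty$. For fixed $D$ and $T\ge24LD$, the length shrinks as $N^{-1/(2D)}$ even when $m$ and $m_0$ stay bounded away from zero. A number of periods proportional to $D$ is also necessary.

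\begin{proposition}\label{prop:short}
Let $K=L=1$, $x_{it}=1$, $M_0\ge1$ and $T<D$. For every $N$ and every interval $\I$ that is honest for $(M,P)$, there is a law in $\F(M_0,P_0)$ under which $\Pr(|\I|\ge c\,\sigma\sqrt{mm_0}/T)>\alpha$.
\end{proposition}

The obstruction is the classical one for binomial mixtures \citep{Teicher}.

\subsection{Serial correlation of unbounded range}
The upper bounds use the last part of Assumption~\ref{A1} only to make the windows independent. Suppose instead that each error sequence is absolutely regular, with mixing coefficient at most $b_L$ at lag $L$. The joint law of a unit's windows is then within total variation distance $3Jb_L$ of the product of its marginals \citep{Yu}. Hence part (a) of both theorems holds with $\alpha$ replaced by $\alpha+NTb_L$. Under geometric mixing, windows with length of order $\log(NT)$ suffice.

\section{Conclusions}
We have determined the order of the shortest honest interval for the dominant slope as a function of the panel dimensions, the number of groups and the size of the minority. For small groups we have also determined it at each configuration. One construction attains these bounds without separation, classification or knowledge of the error laws.

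The results have limits. The interval uses upper bounds on the error scale and on the size of the minority, and Theorem~\ref{thm:main}(b) shows that the second bound cannot be dispensed with. The constants are conservative, and we report no simulations. The necessary and sufficient numbers of periods agree only up to a constant factor. Unobserved common factors are not covered.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}

\subsection{Upper bound in Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:mom}
Under any law in $\F(M,\infty)$ there is an event $\mathcal G$, of probability at least $1-5\alpha/6$, on which $|\tilde\theta-\theta|\le A\sqrt v$ and the following holds at every level $n$. The weights in \eqref{eq:exact} satisfy $0\le w_{in}\le1+\eta$ for all $i$, and $w_{in}\ge1-\eta$ if $\theta_i=\theta$. The measure $\nu_n=N^{-1}\sum_iw_{in}\delta_{z_n(\theta_i)}$ satisfies
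\[
\max_{0\le j\le n}\Big|\bar g_{nj}-\int z^j\,d\nu_n\Big|\le\Delta_n .
\]
\end{lemma}

\begin{proof}
If $|\tilde\theta-\theta|>A\sqrt v$, then at least $(1/2-\bar m)N$ dominant units have a 1-fold estimate farther than $A\sqrt v$ from $\theta$. By the inequalities of Chebyshev and Markov, this has probability at most $\{A^2(1/2-\bar m)\}^{-1}\le\alpha/2$.

Now condition on $\tilde\theta$, which is independent of the second and third sets of windows. Fix a unit and a level. Write
\[
u=\frac{\theta_i-\tilde\theta}{\sqrt v},\qquad \mu=\frac{u}{A^2\sqrt n},\qquad \chi=\Pr(\mathcal A_{in}\mid\tilde\theta).
\]
Note that $A\ge16$.

If $|u|\le A$, each $k$-fold estimate misses the screening range with probability at most $A^{-2}$. Therefore $1-\chi\le\sum_{k\ge1}(2/A)^k\le\eta$. This gives the lower bound on the dominant weights.

If $k\le4n$ and $u^2\ge16A^2k$, an estimate can hit the range only by deviating from $\theta_i$ by at least $|u|\sqrt v/2$. This has probability at most $4k/u^2$. Therefore
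\begin{equation}\label{eq:chi}
\chi\le2^k(4k/u^2)^{k/2}=(16k/u^2)^{k/2}.
\end{equation}
We claim that, for every $u$,
\begin{equation}\label{eq:damp}
\chi\,(1+\mu^2)^{2n}\le1+\eta .
\end{equation}
There are three cases. In the first two we use $(1+\mu^2)^{2n}\le\exp(2u^2/A^4)$.
\begin{itemize}
\item If $u^2<16A^2$, the left side of \eqref{eq:damp} is at most $\exp(32/A^2)\le1+\eta$.
\item If $16A^2\le u^2\le64A^2n$, take $k=\lfloor u^2/(16A^2)\rfloor$ in \eqref{eq:chi}. Then $\chi\le A^{-k}\le\exp\{-u^2/(32A^2)\}\le\exp(-2u^2/A^4)$.
\item If $u^2>64A^2n$, take $k=4n$. The left side is at most $(64n/u^2+64/A^4)^{2n}\le1$.
\end{itemize}
This proves \eqref{eq:damp}, and hence $w_{in}\le1+\eta$.

Each $Z_{il}$ has variance at most $2/A^4$. By \eqref{eq:damp},
\[
\mathbb E\big[|g_{inj}|^2\mid\tilde\theta\big]\le\chi\,(1+\mu^2+2/A^4)^{2n}\le2^{n+1}.
\]
Units are conditionally independent. By \eqref{eq:exact} and Chebyshev's inequality, the probability that some moment misses its tolerance is at most
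\[
\sum_{n\ge1}\frac{(n+1)2^{n+1}}{N\Delta_n^2}=\frac{16\alpha}{49}<\frac\alpha3 .\qedhere
\]
\end{proof}

The next lemma rests on Newton's interpolation formula for a monomial. Given nodes $\zeta_0,\zeta_1,\ldots$, possibly repeated, put $\Pi_k(z)=\prod_{l<k}(z-\zeta_l)$. For $j\ge D$,
\begin{equation}\label{eq:newton}
z^j=\sum_{k=0}^{D-1}h_{j-k}(\zeta_0,\ldots,\zeta_k)\,\Pi_k(z)+h_{j-D}(\zeta_0,\ldots,\zeta_{D-1},z)\,\Pi_D(z).
\end{equation}
Here $h_{j-k}$ is the sum of all $\binom jk$ monomials of degree $j-k$ in its $k+1$ arguments.

\begin{lemma}\label{lem:extra}
Let $\nu,\nu'$ be positive measures on the unit circle with $|\int z^j\,d(\nu-\nu')|\le\Delta$ for $0\le j\le D$. Suppose that either (i) their supports together contain at most $D+1$ points, or (ii) $D$ is even and $\nu$ has at most $D/2$ support points. Then
\[
\Big|\int z^j\,d(\nu-\nu')\Big|\le\Delta\,(2\ee j/D)^D\qquad\text{for all }j\ge D .
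\]
\end{lemma}

\begin{proof}
For nodes on the circle, the coefficients of $\Pi_k$ have absolute sum at most $2^k$. The $k$th term of the sum in \eqref{eq:newton} thus contributes at most $\binom jk2^k\Delta$.

In case (i), choose $\zeta_0,\ldots,\zeta_D$ to cover both supports. On these points the last term of \eqref{eq:newton} equals $h_{j-D}(\zeta_0,\ldots,\zeta_D)\Pi_D(z)$. It contributes at most $\binom jD2^D\Delta$.

In case (ii), choose the nodes in equal pairs so that $\Pi_D=q^2$ and $q$ vanishes on the support of $\nu$. The last term is then zero $\nu$-almost everywhere. Its integral against $\nu'$ has modulus at most
\[
\binom jD\int|q|^2\,d\nu'=\binom jD\int|q|^2\,d(\nu'-\nu)\le\binom jD2^D\Delta ,
\]
because $|q|^2$ is a trigonometric polynomial of degree $D/2$ whose coefficients have absolute sum at most $2^D$.

In both cases, conclude with $\sum_{k\le D}\binom jk\le(\ee j/D)^D$.
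\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
On $\mathcal G$, the measures $\nu_n$ satisfy \eqref{eq:feas} with $b=\theta$. This proves honesty.

Now let the law belong to $\F(M_0,P_0)$, and work on $\mathcal G$. We show that every $b\in\mathcal C(M,P)$ satisfies $|b-\theta|\le Cr$. At a level $n$ to be chosen, let $\nu=\nu_n$, and let $\nu'$ be a measure that satisfies \eqref{eq:feas} for $b$. Their moments up to order $n$ differ by at most $2\Delta_n$. Write $z_0=z_n(\theta)$ and $z_n(b)=z_0\ee^{\ii\psi}$, where $\psi=2\arctan\mu_n(b)-2\arctan\mu_n(\theta)$. Both values of $\mu_n$ lie in $[-1,1]$, so $|\psi|\le\pi$ and
\begin{equation}\label{eq:angle}
|b-\theta|\le A^2\sqrt{nv}\,|\psi| .
\end{equation}

\emph{Step 1: one frequency.} Suppose that the moments of orders $0$ and $j$ differ by at most $\Delta\le C\kappa_0/\sqrt N$. Let $f(z)=(z/z_0)^j-1$, so that $|f|^2=2-2\operatorname{Re}(z/z_0)^j$. The mass of $\nu$ away from $z_0$ is at most $2m_0$. Hence
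\[
\Big|\int f\,d\nu'\Big|\le4m_0+2\Delta,\qquad \int|f|^2\,d\nu'\le8m_0+4\Delta .
\]
Apply the Cauchy--Schwarz inequality to $\nu_1'$, whose mass is at most $2m$, and use $w\ge1/4$. This gives
\begin{equation}\label{eq:onefreq}
|\ee^{\ii j\psi}-1|\le4\Big\{4m_0+2\Delta+\sqrt{2m(8m_0+4\Delta)}\Big\}\le C\sqrt{\kappa\kappa_0/N}.
\end{equation}
Taking $n=j=1$ and $\Delta=2\Delta_1$, we obtain
\begin{equation}\label{eq:crude}
|b-\theta|\le C\sigma\sqrt{\kappa\kappa_0/(NT)} .
\end{equation}
This is at most $Cr$ if $\kappa_0\le16/(\alpha\eta^2)$. Assume from now on that $\kappa_0$ is larger.

\emph{Step 2: choice of level.} Put $\Delta=\eta\kappa_0/\sqrt N$ and $n_*=\lfloor\frac12\log_3\kappa_0\rfloor$. Then $\Delta\le\eta$, $n_*\ge1$, and $2\Delta_n\le\Delta$ for all $n\le n_*$. Choose $n=\min\{D,n_*\}$. This level is available because $n\le d$ and $T\ge24Ld$. We claim that the moments of $\nu$ and $\nu'$ differ by at most $\Delta$ up to an order $\Omega$ satisfying
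\begin{equation}\label{eq:Omega}
\Omega/\sqrt n\ge c\,\kappa_0^{1/D}\sqrt d .
\end{equation}

If $D>n_*$, take $\Omega=n_*$. Then $\kappa_0^{1/D}\le9$ and $n_*\ge cd$, which gives \eqref{eq:Omega}.

If $D\le n_*$, then $n=d=D$ and Lemma~\ref{lem:extra} applies. Case (i) holds if $P_0=P$, and case (ii) holds if $P_0<P$. The moments of order $j\ge D$ thus differ by at most $4(\alpha N)^{-1/2}(6\ee j/D)^D$. This is at most $\Delta$ whenever $j\le c_1D\kappa_0^{1/D}$, where $c_1=\eta\sqrt\alpha/(24\ee)$. Take $\Omega=\max\{D,\lfloor c_1D\kappa_0^{1/D}\rfloor\}$.

\emph{Step 3: localization.} Let $F(z)=|\Omega^{-1}\sum_{j=0}^{\Omega-1}(z/z_n(b))^j|^2$. Its values lie in $[0,1]$, and its coefficients have absolute sum one. Therefore
\[
(1-\eta)(1-m)\le\int F\,d\nu'\le\int F\,d\nu+\eta\le(1+\eta)\{F(z_0)+m\}+\eta .
\]
Since $\eta\le(1-2\bar m)/4$, it follows that $F(z_0)\ge(1-2\bar m)/4$. But $F(z_0)\le\pi^2/(\Omega\psi)^2$, so $|\psi|\le C/\Omega$.

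We can thus choose an integer $j\ge1$ with $c\Omega\le j\le\Omega$ and $j|\psi|\le\pi$. For this $j$, $|\ee^{\ii j\psi}-1|\ge2j|\psi|/\pi$. By \eqref{eq:onefreq}, $|\psi|\le C\sqrt{\kappa\kappa_0/N}/\Omega$. Together with \eqref{eq:angle} and \eqref{eq:Omega}, this yields $|b-\theta|\le Cr$.
\end{proof}

\subsection{Lower bound in Theorem~\ref{thm:main}}
Put $\tau=(1-3\alpha)/5$. We use the following two-prior argument.

\begin{lemma}\label{lem:test}
Let $\mathbb Q_0,\mathbb Q_1$ be laws of the data under two priors, with total variation distance at most $\tau$. Suppose that the first prior gives probability at least $1-\tau$ to laws in $\F(M_0,P_0)$ with dominant slope $\theta^0$. Suppose that the second gives probability at least $1-2\tau$ to laws in $\F(M,P)$ with dominant slope $\theta^1$. Then any interval that is honest for $(M,P)$ has length at least $|\theta^1-\theta^0|$ with probability greater than $\alpha$, both under $\mathbb Q_0$ and under some law in $\F(M_0,P_0)$.
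\end{lemma}

\begin{proof}
Under the first prior, with probability at least $1-\alpha-\tau$, the drawn law is of the stated kind and the interval contains $\theta^0$. The interval contains $\theta^1$ with $\mathbb Q_1$-probability at least $1-\alpha-2\tau$, and hence with $\mathbb Q_0$-probability at least $1-\alpha-3\tau$. Both events occur with probability at least $1-2\alpha-4\tau>\alpha$.
\end{proof}

Take i.i.d.\ $\mathrm N(0,\sigma^2)$ errors and set the other coefficients to zero. The sufficient statistic of unit $i$ is normal with mean $\theta_i$ and variance at least $\sigma^2/(BT)$. It can be generated by adding noise to a $\mathrm N(\theta_i,\sigma^2/(BT))$ observation, so it suffices to bound distances for such observations. If the slopes are i.i.d.\ and the one-unit $\chi^2$ divergence is at most $\tau^2/N$, Pinsker's inequality bounds the total variation distance by $\tau$.

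We also use the Hermite expansion. For the standard normal density $\phi$ and a compactly supported signed measure $\rho$,
\begin{equation}\label{eq:hermite}
\int\frac{(\rho*\phi)^2}{\phi}=\sum_{j\ge0}\frac1{j!}\Big(\int a^j\,d\rho\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $E\ge2$ be an integer and $0<\varepsilon_0\le\varepsilon_1\le1$. There are probability measures $H_0$ and $H_1$ on $[-E,E]$, with $\lceil E/2\rceil$ and $\lfloor E/2\rfloor+1$ atoms respectively, and a number $\xi\ge\sqrt{\varepsilon_0\varepsilon_1}/100$, such that
\[
H_0\{0\}\ge1-\varepsilon_0,\qquad H_1\{-\xi\}\ge1-2\varepsilon_1,\qquad \Big|\int a^j\,d(H_1-H_0)\Big|\le\varepsilon_0E^j\,\mathbf 1\{j\ge E\}.
\]
\end{lemma}

\begin{proof}
Define $\xi,s>0$ by $\xi s=\varepsilon_0/400$ and $\xi/s=\varepsilon_1/24$. Then $\sqrt{\varepsilon_0\varepsilon_1}/100\le\xi\le s\le1/4$.

Let $k=E-2$ and $h=2\lfloor k/4\rfloor$. Take the \emph{inner} nodes $-\xi,0,s$ and the \emph{outer} nodes $a_l=l-h-1/2$ for $l=1,\ldots,k$. Put $W(a)=\prod_l(a-a_l)$. Give each of the $E+1$ nodes $a$ the weight
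\[
\rho(a)=\frac{\xi s\,W(0)}{\prod_{a'\ne a}(a-a')},
\]
where the product runs over the other nodes. The measure $\rho$ is a multiple of a divided difference of order $E$. It therefore annihilates polynomials of degree less than $E$, and its weights alternate in sign.

We have $\rho(0)=-1$, so the weights at $-\xi$ and $s$ are positive. Since $h$ is even, the weight at the leftmost node is positive too. Hence there are $\lfloor E/2\rfloor+1$ positive and $\lceil E/2\rceil$ negative weights. The positive and negative parts have the same mass, which is at least one. Normalize them to obtain $H_1$ and $H_0$.

\emph{The weight at $s$.} In $W(s)/W(0)=\prod_l(1-s/a_l)$, pair the nodes of opposite sign. By the product formula for the cosine, the pairs contribute at least $\cos(\pi s)$. At most three factors are unpaired, and each is at least $1/2$. Thus $W(s)/W(0)\ge1/12$ and $\rho(s)\le12\xi/s$.

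\emph{The outer weights.} Suppose that $k\ge1$, and let $h_0=\lfloor k/2\rfloor$ and $h_1=k-h_0$. Then
\[
|W'(a_l)|=(l-1)!\,(k-l)!\ge h_0!\,(h_1-1)! .
\]
The inequality $\prod_{i=1}^n(i-1/2)\le n!/\sqrt{2n+1}$ gives
\[
\prod_{i=1}^{h_0}(i-\tfrac12)\prod_{i=1}^{h_1}(i-\tfrac12)\le h_0!\,(h_1-1)! .
\]
The left side equals $|W(0)|$ if $h=h_0$. Otherwise $h=h_0-1$, and $|W(0)|$ equals the left side multiplied by $(k-h-1/2)/(h+1/2)\le5$. So $|W(0)|\le5|W'(a_l)|$ for all $l$. Since $|a_l+\xi|$ and $|a_l-s|$ are at least $|a_l|/2$,
\[
\sum_l|\rho(a_l)|\le20\,\xi s\sum_l|a_l|^{-3}\le340\,\xi s\le\varepsilon_0 .
\]

These bounds give the two statements about masses. For $j\ge E\ge2$, the $j$th moment of $H_1-H_0$ is at most
\[
340\,\xi s\,E^j+\xi^j+12\,\xi s^{j-1}\le353\,\xi s\,E^j\le\varepsilon_0E^j
\]
in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $M<\sqrt N$, then $r\asymp\sigma/\sqrt{NT}$. Apply Lemma~\ref{lem:test} to two homogeneous Gaussian panels whose slopes differ by $\tau\sigma/\sqrt{BNT}$.

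Suppose that $M\ge\sqrt N$. Apply Lemma~\ref{lem:pair} with
\[
E=\min\{D,\,2+\lfloor\log\kappa_0\rfloor\},\qquad \varepsilon_0=\tau\max\{M_0,\sqrt N\}/N,\qquad \varepsilon_1=\tau m .
\]
Since $E\le D$, $H_0$ has at most $P_0$ atoms and $H_1$ has at most $P$. Draw $\theta_i=\ell\,\sigma a_i/\sqrt{BT}$, where the $a_i$ are i.i.d.\ from $H_0$ or from $H_1$, and $\ell^2=\kappa_0^{-2/E}/(2\ee E)$.

If $M_0<\sqrt N$, then $E=2$ and $H_0=\delta_0$. Otherwise, by Markov's inequality, the minority under $H_0$ exceeds $M_0$ with probability at most $\tau$. Likewise, the minority under $H_1$ exceeds $M$ with probability at most $2\tau$.

In units of $\sigma/\sqrt{BT}$, the density of one observation under $H_0$ is at least $\phi/2$. By \eqref{eq:hermite} and $j!\ge(j/\ee)^j$, the one-unit $\chi^2$ divergence is at most
\[
2\varepsilon_0^2\sum_{j\ge E}\frac{(\ell E)^{2j}}{j!}\le2\varepsilon_0^2\sum_{j\ge E}(\ee\,\ell^2E)^j\le\frac{\varepsilon_0^2}{\kappa_0^2}\le\frac{\tau^2}{N}.
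\]
Lemma~\ref{lem:test} therefore applies. The two dominant slopes differ by
\[
\frac{\ell\,\sigma\xi}{\sqrt{BT}}\ge c\,\frac{\sigma}{\sqrt{NT}}\cdot\frac{\sqrt{\kappa\kappa_0}}{\kappa_0^{1/E}\sqrt E}.
\]
This is at least $cr$, because $E\le2d$ and either $E=D$ or $\kappa_0^{1/E}\le\ee$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
An estimator with error bound $R$ gives an honest interval of length $2R$. The lower bound thus follows from Theorem~\ref{thm:main}(b) with $(M_0,P_0)=(M,P)$.

For the upper bound, let $\hat\theta$ be any point of the first nonempty set among $\mathcal C(M,2),\mathcal C(M,3),\ldots$, and let $\hat\theta=\tilde\theta$ if all are empty. These sets increase with their second argument. On $\mathcal G$, the true slope belongs to the set indexed by the true number of groups, or to $\mathcal C(M,2)$ under homogeneity. Hence $\hat\theta\in\mathcal C(M,P)$, and the proof of Theorem~\ref{thm:main}(a) gives $|\hat\theta-\theta|\le Cr$.
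\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Apply Lemma~\ref{lem:pair} with $E=T+1\le D$, $\varepsilon_0=\tau m_0$ and $\varepsilon_1=\tau m$. Draw $\theta_i=\sigma a_i/E$ with $a_i$ i.i.d.\ from $H_0$ or from $H_1$. Given $\theta_i$, let $y_{it}\in\{-\sigma,\sigma\}$ be i.i.d.\ with mean $\theta_i$. Assumption~\ref{A1} holds. The probability of each outcome path is a polynomial in $\theta_i$ of degree at most $T$, so $\mathbb Q_0=\mathbb Q_1$. Lemma~\ref{lem:test} gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
Constants may now also depend on $P_0$. Call a gap \emph{near} if $|a_p|\le1$ and \emph{far} otherwise. Define
\[
V(\xi)=\min\{\EE(q):\ \deg q<P_0,\ q(\xi)=1\},
\]
so that $V=V(0)$. By homogeneity, $\EE(q)\ge V(\xi)q(\xi)^2$ for every $q$ of degree less than $P_0$.

\begin{lemma}\label{lem:root}
If $\sum_{p\ge2}\pi_p\le m$ and $|\xi_1|,|\xi_2|\le h\le1$, then $V(\xi_2)\le C\{V(\xi_1)+mh^2\}$.
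\end{lemma}

\begin{proof}
Write the minimizer for $V(\xi_1)$ as $q(a)=\prod_\zeta(a-\zeta)/(\xi_1-\zeta)$, where the product runs over its complex roots. Delete the factors with $|\zeta|\le2h$, and call the resulting real polynomial $q_0$.

Each retained factor has modulus at least $1/3$ at $\xi_2$, and at most $7$ on $[-5h,5h]$. Each deleted factor has modulus at least one when $|a|\ge5h$. Hence
\[
|q_0(\xi_2)|\ge3^{-P_0},\qquad |q_0(a)|\le7^{P_0}\ \text{ if }|a|\le5h,\qquad |q_0(a)|\le|q(a)|\ \text{ if }|a|\ge5h .
\]
The last inequality holds on $[5,6]$. By the equivalence of norms on polynomials of bounded degree, $\|q_0\|\le C\|q\|$. Therefore $\EE(q_0)\le C\{\EE(q)+mh^2\}$. Dividing $q_0$ by $q_0(\xi_2)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Let $\hat\EE$ and $\hat V(\cdot)$ be defined with the realized group shares. Apply Markov's inequality to the size of the minority, and to $\hat\EE$ evaluated at the minimizer in \eqref{eq:V}. If $c\le\alpha/12$, then with probability at least $1-\alpha/6$ the minority has at most $M$ units and $\hat V(0)\le12V/\alpha$. Condition on such a membership and work on $\mathcal G$. The total failure probability is at most $\alpha$.

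Let $b=\theta+\sigma\xi/\sqrt T$ belong to $\mathcal C(M,\infty)$. By \eqref{eq:crude} with $M_0=M$, and since $M\ge\sqrt N$, we have $|\xi|\le Cm$. This is at most $1/2$ if $c$ is small.

Use the level $n=2P_0-1$, with $\nu=\nu_n$ and $\nu'$ as in \eqref{eq:feas}. Parametrize the circle by $a\in\mathbb R\cup\{\infty\}$ through
\[
\mu=\mu_n\big(\theta+\sigma a/\sqrt T\big)=\mu_n(\theta)+\frac{a}{A^2\sqrt{24Bn}},
\]
and put $\omega=(1+\mu^2)^{-n}$. The polynomials $(1+\ii\mu)^{n+j}(1-\ii\mu)^{n-j}=z^j/\omega$, $|j|\le n$, form a basis of the polynomials of degree at most $2n$. So for any such polynomial $f$ in $a$, the function $f\omega$ is a trigonometric polynomial of degree at most $n$. Since $|\mu_n(\theta)|\le1$, its coefficients are bounded by $C\|f\|$. Consequently,
\begin{equation}\label{eq:polymatch}
\Big|\int f\omega\,d(\nu-\nu')\Big|\le C\|f\|/\sqrt N .
\end{equation}

Let $q$ attain $\hat V(\xi)$, and put
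\[
Q(a)=a\,q(a)\prod_{p\ \mathrm{far}}(1-a/a_p).
\]
Then $\deg Q\le n$, $\|Q\|\le C\|q\|$ and $|Q(\xi)|\omega(\xi)\ge c|\xi|$. Also, $Q$ vanishes at zero and at the far gaps, and $|Q(a)|\le C|aq(a)|$ on $[-1,1]$. Using \eqref{eq:polymatch} with $f=Q^2$, we get
\[
\int Q^2\omega\,d\nu+\int Q^2\omega\,d\nu'\le C\hat V(\xi).
\]
Now use \eqref{eq:polymatch} with $f=Q$. Apply the Cauchy--Schwarz inequality to $\nu_1'$ and to the minority part of $\nu$, each of which has mass at most $2m$. Since $\omega\le1$ and $N^{-1/2}\le m$,
\[
c|\xi|\le w\,|Q(\xi)|\,\omega(\xi)\le C\sqrt{m\hat V(\xi)}+C\|q\|/\sqrt N\le C\sqrt{m\hat V(\xi)} .
\]
By Lemma~\ref{lem:root}, $\xi^2\le Cm\hat V(0)+Cm^2\xi^2$. If $m$ is small enough, this gives $\xi^2\le CmV$.
\end{proof}

Part (b) uses two classical facts \citep[Chapters II and IV]{KS}.
\begin{itemize}
\item A real polynomial of degree at most $2k$ that is nonnegative on $[-2,2]$ can be written as $g_1^2+(4-a^2)g_2^2$, with $\deg g_1\le k$ and $\deg g_2\le k-1$.
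\item A linear functional on the polynomials of degree at most $2k$ that is nonnegative on all such polynomials is integration against a positive measure on $[-2,2]$ with finitely many atoms.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
Let $H=\sum_p\pi_p\delta_{a_p}=H^{\rm near}+H^{\rm far}$, and let $U$ be the uniform distribution on $[-1,1]$. Put $\varepsilon=c_0/\sqrt N$, where $c_0\le\tau/5$ is fixed below, and assume that $1-\pi_1\le\tau m/5$. Define
\[
\tilde H=H^{\rm near}+\varepsilon U=\pi_1\delta_0+\tilde H_1 .
\]
The measure $\tilde H_1$ has mass at most $2\tau m/5$. By the equivalence of norms, $\int a^2q^2\,d\tilde H_1\ge c_2\EE(q)$ whenever $\deg q<P_0$, where $c_2>0$ depends on $c_0$ and $P_0$.

Let $\xi=c_3\sqrt{mV}$ with $c_3\le1$. Since $V\le\EE(1)\le2m$, we have $\xi\le1$. Lemma~\ref{lem:root} gives $V\le CV(\xi)+Cc_3^2V$. Hence $V(\xi)\ge V/(2C)$ when $c_3$ is small.

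\emph{Step 1: moving the dominant atom.} Put $w=1-\tau m$. Write a polynomial $g$ of degree at most $P_0$ as $g(a)=g(0)+a\,q(a)$. From $g^2\ge a^2q^2/2-g(0)^2$ we obtain
\[
\pi_1g(0)^2+\tfrac34\int g^2\,d\tilde H_1\ge\big(1-\tfrac{\tau m}2\big)g(0)^2+\tfrac38c_2V(\xi)\,q(\xi)^2 .
\]
On the other hand, Young's inequality gives
\[
w\,g(\xi)^2\le\big(1-\tfrac{\tau m}2\big)g(0)^2+\frac{3\xi^2}{\tau m}\,q(\xi)^2 .
\]
Since $\xi^2/m=c_3^2V$, we can fix $c_3$ so small that
\begin{equation}\label{eq:christoffel}
\pi_1g(0)^2+\tfrac34\int g^2\,d\tilde H_1\ge w\,g(\xi)^2\qquad\text{whenever }\deg g\le P_0 .
\end{equation}
On the support of $\tilde H$ we have $4-a^2\ge3$. So \eqref{eq:christoffel} shows that the functional $f\mapsto\int f\,d\tilde H-wf(\xi)$ is nonnegative both on $g^2$ and on $(4-a^2)g^2$. By the two facts above, there is a positive measure $G$ on $[-2,2]$ such that $w\delta_\xi+G$ and $\tilde H$ have the same moments up to order $2P_0$. Define the probability measure
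\[
H'=\frac{w\delta_\xi+G+H^{\rm far}}{1+\varepsilon}.
\]
It satisfies $H'\{\xi\}\ge1-2\tau m$.

\emph{Step 2: $H$ and $H'$ cannot be distinguished.} Let $\rho=w\delta_\xi+G-H^{\rm near}$. Its moments up to order $2P_0$ are those of $\varepsilon U$.

For higher orders, use \eqref{eq:newton} with $D=2P_0$ and with nodes in equal pairs that cover the near gaps. Then $|\int\Pi_k\,d\rho|\le2^k\varepsilon$ for $k\le2P_0$, and $|h_{j-k}|\le\binom jk2^{j-k}$ when the arguments lie in $[-2,2]$. The polynomial $\Pi_{2P_0}$ is nonnegative and vanishes on the support of $H^{\rm near}$. The last term of \eqref{eq:newton} therefore contributes at most $\binom j{2P_0}2^{j-2P_0}\int\Pi_{2P_0}\,d\rho$. It follows that
\[
\Big|\int a^j\,d\rho\Big|\le4^j\varepsilon\qquad\text{for all }j\ge0 .
\]

In the units of \eqref{eq:config}, the noise has the $\mathrm N(0,1/B)$ density $\phi_B$. We have $H*\phi_B\ge\phi_B/2$ and $H'-H=(\rho-\varepsilon H)/(1+\varepsilon)$. By \eqref{eq:hermite},
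\[
\chi^2\big(H'*\phi_B\,\|\,H*\phi_B\big)\le2\varepsilon^2+4\varepsilon^2\sum_{j\ge0}\frac{(16B)^j}{j!}=\frac{c_0^2\,(2+4\ee^{16B})}{N}.
\]
Choose $c_0$ so that this is at most $\tau^2/N$.

By Markov's inequality, the minority exceeds $M$ with probability at most $\tau$ under $H$, and at most $2\tau$ under $H'$. Lemma~\ref{lem:test}, with $M_0=M$ and $P=\infty$, shows that under \eqref{eq:config} the length is at least $\sigma\xi/\sqrt T=c_3\sigma\sqrt{mV/T}$ with probability greater than $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
If $|a|\le1$, minimizing \eqref{eq:V} over linear polynomials with $q(0)=1$ gives
\[
\sqrt N\,V=1+\frac{sa^2}{1+sa^4}.
\]
If $|a|>1$, then $\sqrt N\,V=1$, and the right side lies between $1$ and $2$. Finally, $m\asymp\kappa/\sqrt N$ because $M\ge\sqrt N$.
\end{proof}

\end{document}
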